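# A high-order long-step method with uniform bounds for strictly complementary monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Preiß and Stoer (2003) gave a long-step method for monotone semidefinite linear complementarity problems with a strictly complementary solution. With one factorization and $p$ solves per step, it converges locally with every order below $p+1$. For the same problems we give a long-step method, with essentially the same linear algebra per step, that converges globally and with order exactly $p+1$. Its rate is uniform in the data. If an $n\times n$ problem has a solution with $\lambda I\preceq X^\star+Y^\star\preceq I$, then a recursion of order $p+1$ holds in all but $O(n^{3+1/p}\log(2np/\lambda))$ steps. The number of steps needed for accuracy $\epsilon$ exceeds this bound by at most $O(n^2\log\log(1/\epsilon)/\log(p+1))$. No other property of the data enters these estimates.

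**Keywords:** semidefinite linear complementarity problems, infeasible-interior-point methods, long-step methods, order of convergence, iteration complexity.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, of dimension $\bar n:=n(n+1)/2$, with scalar product $\langle X,Y\rangle:=\operatorname{tr}XY$. Given linear maps $P,Q:\mathcal S^n\to\mathbb R^{\bar n}$ and $q\in\mathbb R^{\bar n}$, we seek a pair $Z=(X,Y)$ with

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq0 .$$

We write $X\circ Y:=(XY+YX)/2$, $\|Z\|^2:=\|X\|_F^2+\|Y\|_F^2$ and $E:=(I,I)$. The components of any other pair $U$ are denoted by $U^X,U^Y$. Let $\mathcal L$ be the null space of $[P,Q]$.

**Assumption 1.1**

(a) $[P,Q]$ is surjective.

(b) $\mathcal L$ is monotone: $\langle U^X,U^Y\rangle\ge0$ for all $U\in\mathcal L$.

(c) There is a solution $Z^\star=(X^\star,Y^\star)$. We fix $R\ge1$ with $X^\star+Y^\star\preceq RI$.

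**Assumption 1.2** Assumption 1.1 holds with a strictly complementary $Z^\star$. We fix $\lambda\in(0,1]$ with $X^\star+Y^\star\succeq\lambda I$.

Neither strict feasibility nor uniqueness of the solution is assumed, and our method does not use $R$ or $\lambda$. If $R$ is known, dividing $q$ by $R$ replaces $(R,\lambda)$ by $(1,\lambda/R)$.

With $\bar q:=P(I)+Q(I)-q$, infeasible-interior-point methods started at $E$ move through the affine spaces

$$\mathcal A_\mu:=\{Z\mid P(X)+Q(Y)=q+\mu\bar q\}=(1-\mu)Z^\star+\mu E+\mathcal L . \tag{1}$$

The central path consists of the positive definite pairs in $\mathcal A_\mu$ with $XY=\mu I$. We use its wide neighborhoods

$$\mathcal W(g,\mu):=\{Z\in\mathcal A_\mu\mid X,Y\succ0,\ \lambda_{\min}(XY)\ge g\mu,\ \langle X,Y\rangle\le(2-g)n\mu\}.$$

Thus $\mu$ controls both the residual and the complementarity gap. For $X\succ0$ the eigenvalues of $XY$ are real, so $X\circ Y\succeq g\mu I$ implies $\lambda_{\min}(XY)\ge g\mu$.

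Preiß and Stoer (2003) follow Taylor polynomials of degree $p$ of the weighted paths $X\circ Y=\mu M$. From the analyticity of these paths (Preiß and Stoer, 2004) they derive the following result, their Theorem 2.1.

**Theorem 1.1** *Let Assumption 1.2 hold and let $\mu_0$ be below a threshold that depends on the problem. Then for each $\epsilon\in(0,1/2]$ there are $d(\epsilon)$ and $k(\epsilon)$ such that their method satisfies $\mu_{k+1}\le d(\epsilon)\mu_k^{p+1-\epsilon}$ for $k\ge k(\epsilon)$.*

The constants come from bounds for derivatives of the paths, and such bounds are not controlled by $n$, $R$ and $\lambda$. For example, let $n=1$ with the equation $Y=\delta(X-1/2)$, where $\delta>0$ is small. Here $R=1$ and $\lambda=1/2$. The central path stays near $X=1$ while $\mu\gg\delta$, and turns towards $X=1/2$ only at $\mu\approx\delta$.

Other superlinear results under strict complementarity are due to Luo, Sturm and Zhang (1998), Kojima, Shida and Shindoh (1999), and Lu and Monteiro (2005). For semidefinite programs, Mohammad-Nezhad, Sampourmahani and Terlaky (2026) replace strict complementarity by a regularity condition on reparametrized paths. They obtain a doubly logarithmic bound once a problem-dependent local regime has been entered. Yamashita and Yang (2026) give a long-step method with one factorization per step and $O(n\log(1/\epsilon))$ steps.

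More is known in the polyhedral case. Potra and Stoer (2009) combine high order with polynomial complexity for linear complementarity problems. For linear programs, Vavasis and Ye (1996) showed that the central path has few curved parts. Monteiro and Tsuchiya (2005) used this to bound the steps of a predictor-corrector method by $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\log(1/\epsilon))$, where $\bar\chi_A^*$ is a condition number of the constraint matrix.

We prove a global and uniform strengthening of Theorem 1.1 for a new method. Fix $0<\gamma\le1/4$ and put

$$\chi:=\begin{cases}\sqrt n&\text{if }\bar q=0,\\ nR^2&\text{otherwise,}\end{cases}\qquad \Gamma:=\chi^{1+1/p},\qquad \Omega:=\frac{npR}{\gamma\lambda}. \tag{2}$$

Theorem 3.1 shows that, under Assumption 1.2, the iterates $Z_k\in\mathcal W(\gamma,\mu_k)$ satisfy

$$\frac{\mu_{k+1}}{\mu_k}=\Big(\frac{\mu_k}{\mu_{k-1}}\Big)^{p+1},\qquad \frac{\mu_k}{\mu_{k-1}}\le\frac12 \tag{3}$$

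for all $k$ with at most $O(n^2\Gamma\log\Omega)$ exceptions, however late the path turns. The same analysis gives a doubly logarithmic iteration bound. We are not aware of a published bound of this kind for semidefinite problems.

Several ingredients are classical:

- the scaling of Nesterov and Todd (1998);
- estimates for power series steps as in Monteiro, Adler and Resende (1990);
- repeated use of one Jacobian (Shamanskii, 1967);
- its regularization near nonisolated solutions (cf. Yamashita and Fukushima, 2001);
- bases of maximal volume (Knuth, 1985).

The division of the path into straight and curved parts follows Vavasis and Ye. We assume exact arithmetic and exact one-dimensional searches. The method contains a large absolute constant, and we make no claim about its practical efficiency.

## 2. A long-step method

Let Assumption 1.1 hold. The parameters are an integer $p\ge1$, the number $\gamma$, and an exponent $c\ge1$. We start with $Z_0:=E$ and $\mu_0:=1$.

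The method proceeds in *cycles*. Each cycle consists of some *safe steps* followed by a *run* of *fast steps*. Every step counts as one iteration and needs one factorization of the Newton system. It uses $p$ solves, except for the first step of a run, which uses two.

We need one a priori bound. Let $Z\in\mathcal W(\gamma,\mu)$ with $\mu\le1$, and let $Z':=(1-\mu)Z^\star+\mu E$. By (1), $\langle X-X',Y-Y'\rangle\ge0$. Since $\langle X',Y'\rangle\le Rn\mu$, this gives

$$\mu\operatorname{tr}(X+Y)+(1-\mu)\big(\langle X,Y^\star\rangle+\langle X^\star,Y\rangle\big)\le3Rn\mu . \tag{4}$$

**Safe steps.** At the beginning of a cycle set $g:=\gamma$. Given $Z\in\mathcal W(g,\mu)$, choose $G$ so that the map

$$\sigma(U):=\mu^{-1/2}\,(G^{-1}U^XG^{-T},\ G^TU^YG)$$

takes $Z$ to $(V,V)$, with $V\succ0$ diagonal. Then $V^2\succeq gI$ and $\operatorname{tr}V^2\le(2-g)n$. Consider the target

$$T(\alpha):=(1-\alpha)\big((1-\alpha)V^2+\alpha I\big)=V^2+\alpha T_1+\alpha^2T_2 ,$$

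and put $T_j:=0$ for $j>2$. For $j=1,\dots,p$ determine $Z^{[j]}=(X^{[j]},Y^{[j]})$ from

$$V\circ(X^{[j]}+Y^{[j]})=T_j-\sum_{i=1}^{j-1}X^{[i]}\circ Y^{[j-i]}, \tag{5}$$

subject to $(V,V)+Z^{[1]}\in\sigma\mathcal A_0$ and $Z^{[j]}\in\sigma\mathcal L$ for $j\ge2$. As $\sigma\mathcal L$ is monotone, every pair $U$ satisfies

$$\|U\|\le\|U^X+U^Y\|_F+3\operatorname{dist}(U,\sigma\mathcal L). \tag{6}$$

In particular, these systems are uniquely solvable.

Let $\hat Z(\alpha):=(V,V)+\sum_{j=1}^p\alpha^jZ^{[j]}$. The step length is the largest $\alpha\le1-\mu/2$ such that

$$\sigma^{-1}\hat Z(\beta)\in\mathcal W\big(\min\{g+\beta/4,\,2\gamma\},\ (1-\beta)\mu\big)\quad\text{for all }0\le\beta\le\alpha . \tag{7}$$

We replace $Z$, $\mu$ and $g$ by $\sigma^{-1}\hat Z(\alpha)$, $(1-\alpha)\mu$ and $\min\{g+\alpha/4,2\gamma\}$.

**Lemma 2.1** *Every safe step has length at least $1/(C\Gamma)$, where $C$ depends only on $\gamma$.*

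*Proof.* If $\bar q=0$, then $Z^{[1]}\in\sigma\mathcal L$. In general, $Z^{[1]}+\sigma(\mu E-\mu Z^\star)\in\sigma\mathcal L$. For a positive semidefinite pair $U$, the bound $V\succeq\sqrt\gamma I$ gives

$$\|\sigma(\mu U)\|\le\gamma^{-1/2}\big(\langle U^X,Y\rangle+\langle X,U^Y\rangle\big).$$

With (4) we get $\operatorname{dist}(Z^{[1]},\sigma\mathcal L)\le6nR^2/\sqrt\gamma$. Also $\|V^{-1}T_j\|_F\le\sqrt{n/\gamma}+2\sqrt{2n}$ and $\|T_2\|_F\le3n$. Hence, by (6), there is $a=C(\gamma)\chi\ge1$ with

$$\|Z^{[1]}\|\le\sqrt\gamma\,a,\qquad\|V^{-1}T_2\|_F\le\sqrt\gamma\,a,\qquad\|T_2\|_F\le a^2 .$$

By (5) and (6), the numbers $z_j:=\|Z^{[j]}\|/\sqrt\gamma$ satisfy $z_1\le a$, $z_2\le a+a^2$, and $z_j\le\sum_iz_iz_{j-i}$ for $j\ge3$. They are therefore majorized by the sequence $y_1:=2a$, $y_j:=\sum_iy_iy_{j-i}$. The bound $4^j$ for the Catalan numbers gives $y_j\le(8a)^j$. For $\alpha\le(8a)^{-1-1/p}/24$ it follows that

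$$\|\hat X(\alpha)\circ\hat Y(\alpha)-T(\alpha)\|_F\le3(8a\alpha)^{p+1}\le\alpha/8\le\alpha(1-\alpha)/4 .$$

For $p=1$ this estimate includes the term $\alpha^2T_2$.

Since $g\le1/2$, the matrix $T(\alpha)/(1-\alpha)$ is $\succeq(g+\alpha/2)I$ and has trace at most $(2-g-\alpha/2)n$. So $\hat X(\alpha)\circ\hat Y(\alpha)/(1-\alpha)$ satisfies both inequalities with $\alpha/4$ in place of $\alpha/2$. In particular, $\hat X(\alpha)$ and $\hat Y(\alpha)$ stay nonsingular, hence positive definite. This proves (7) for these $\alpha$. ■

Safe steps are repeated until their lengths add up to at least $1$, which takes $O(\Gamma)$ steps. At that time $g=2\gamma$, and $\mu$ has been divided by at least $e$. We call the resulting point $Z_a\in\mathcal W(2\gamma,\mu_a)$ the *anchor* of the cycle, and compute

$$\omega:=\frac{np}{\gamma}\Big(\operatorname{tr}(X_a+Y_a)+\operatorname{tr}\big((X_a+Y_a)^{-1}\big)\Big),\qquad\kappa:=\omega^c . \tag{8}$$

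Note that $\omega\ge2n^2p/\gamma\ge8n^2p$.

**Fast steps.** Let $Z\in\mathcal W(\gamma,\mu)$ be the current point, and put $s:=\mu/\mu_a$ and $\tau:=\kappa^4\mu$. Define

$$(m,\underline s):=\begin{cases}(2,\ \kappa^{-2})&\text{in the first step of the run,}\\(p,\ \kappa s^{p+1})&\text{in later steps.}\end{cases}$$

Starting from $Z^{(0)}:=Z$, compute $Z^{(1)},\dots,Z^{(m)}\in\mathcal A_0$ from

$$(Y+\tau I)\circ(X^{(j+1)}-X^{(j)})+(X+\tau I)\circ(Y^{(j+1)}-Y^{(j)})=-X^{(j)}\circ Y^{(j)} . \tag{9}$$

Then search the segment $Z(t):=(1-t)Z^{(m)}+tZ_a\in\mathcal A_{t\mu_a}$ for the smallest $t$ with

$$\underline s\le t\le\min\{s/2,\kappa^{-2}\},\qquad Z(t)\in\mathcal W(\gamma,t\mu_a). \tag{10}$$

The new iterate is $Z(t)$, with parameter $t\mu_a$.

The step *fails*, and leaves the iterate unchanged, if the linear system is singular or (10) has no solution. It is *full* if $t=\underline s$ and $\|Z(t)-Z\|\le\kappa s$. A run ends with a failed step, or with the step that follows its first step that is not full. Then a new cycle begins.

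The following facts are immediate, since $s\le\kappa^{-2}$ after the first step of a run.

**Property 2.1**

(1) A fast step that does not fail at least halves $\mu$.

(2) If the first $i\ge1$ steps of a run are full, then afterwards $\kappa s\le\kappa^{-(p+1)^{i-1}}$.

(3) Suppose the steps $k-1\to k$ and $k\to k+1$ are full steps of one run, and neither is its first step. Then (3) holds, because each multiplies $\mu$ by its own value of $\kappa s^p$.

## 3. The rate of convergence

Let Assumption 1.2 hold. Partition all matrices according to the orthogonal decomposition of $\mathbb R^n$ into the range $B$ of $X^\star$ and the range $N$ of $Y^\star$. Every pair splits orthogonally as $Z=Z_L+Z_M+Z_S$:

- the *large* part $Z_L$ consists of $X_{BB}$ and $Y_{NN}$;
- the *mixed* part $Z_M$ consists of the off-diagonal blocks;
- the *small* part $Z_S$ consists of $X_{NN}$ and $Y_{BB}$.

We write $Z_D:=Z_L+Z_S$. For $\tau>0$ we use the block scaling familiar from Luo, Sturm and Zhang (1998),

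$$D_\tau Z:=Z_L+\tau^{-1/2}Z_M+\tau^{-1}Z_S=(FXF,\ \tau^{-1}F^{-1}YF^{-1}),$$

where $F:=\operatorname{diag}(I,\tau^{-1/2}I)$. This map fixes $Z^\star$, preserves definiteness, and divides the eigenvalues of $XY$ by $\tau$. In particular, $\mathcal L_\tau:=D_\tau\mathcal L$ is monotone.

The uniformity of our bounds rests on the fact that $\mathcal L_\tau$ almost splits along the three parts, except near a few values of $\tau$.

**Lemma 3.1** *The interval $(0,1]$ is a disjoint union of at most $2\bar n+1$ intervals $(\ell,h]$ with the following property. Let $\tau\in(\ell,h]$, $\xi:=\sqrt{\tau/h}$, $\eta:=\sqrt{\ell/\tau}$ and $v\in\mathcal L_\tau$. Then*

(a) $\operatorname{dist}(v_D,\mathcal L_\tau)=\operatorname{dist}(v_M,\mathcal L_\tau)\le\bar n\max\{\xi,\eta\}\|v\|$;

(b) *there is $u\in\mathcal L_\tau$ with*

$$\|u_L-v_L\|\le\bar n(\xi\|v_M\|+\xi^2\|v_S\|),\quad\|u_M\|\le\bar n\eta\|v_L\|,\quad\|u_S\|\le\bar n\eta^2\|v_L\| .$$

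*Proof.* Take orthonormal coordinates adapted to the splitting. Give coordinate $i$ the weight $w_i=0$, $1$ or $2$ according as it is large, mixed or small. A basis matrix of $\mathcal L$ yields one of $\mathcal L_\tau$ whose $\bar n\times\bar n$ minors are $\pi_J\tau^{-w(J)/2}$. Here $J$ is a set of $\bar n$ coordinates, and $w(J):=\sum_{j\in J}w_j\in\{0,\dots,2\bar n\}$.

The logarithm of the largest modulus of these minors is a convex piecewise linear function of $\log\tau$, with at most $2\bar n+1$ slopes. Its pieces define the intervals. On each interval one set $J$ is maximal throughout. By Cramer's rule, $\mathcal L_\tau$ is given there by

$$v_i=\sum_{j\in J}g_{ij}\tau^{(w_j-w_i)/2}v_j\qquad(i\notin J),$$

with coefficients of modulus at most $1$. Compare with $\tau=h$ and $\tau\downarrow\ell$. This bounds the modulus of a coefficient by $\xi^{w_j-w_i}$ if $w_j>w_i$, and by $\eta^{w_i-w_j}$ if $w_j<w_i$.

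For (a), compare $v_M$ with the element of $\mathcal L_\tau$ that has the same coordinates in $J$. For (b), let $u\in\mathcal L_\tau$ have the same coordinates in $J$ as $v_L$. Only coefficients with $w_i\ne w_j$ occur in the quantities to be estimated. The bounds follow because the norm of an $\bar n\times\bar n$ matrix is at most $\bar n$ times the largest modulus of an entry. ■

Put $H:=\Omega^{c'}$, where $c'$ will be chosen large, depending only on $c$. We call $\mu>0$ *good* if $H\ell\le\mu\le h/H$ for one of the intervals, and *bad* otherwise.

**Lemma 3.2** *Let $c'$ exceed a suitable absolute constant. If $\mu$ is good, $g\in\{\gamma,2\gamma\}$, $Z\in\mathcal W(g,\mu)$ and $U:=D_\mu Z$, then*

$$\lambda_{\min}(U_D^XU_D^Y)\ge g,\qquad\langle U_D^X,U_D^Y\rangle\le(2-g)n+\gamma/2\le2n . \tag{11}$$

*If $Z$ is an anchor, then moreover $\omega\le\Omega^4$, $\|U_L\|\le\omega/4$, $\|U\|\le2\omega$, and the two large blocks are $\succeq(2n/\omega)I$.*

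*Proof.* We have $Y\succeq g\mu X^{-1}$. A diagonal block of $X^{-1}$ dominates the inverse of the corresponding block of $X$, which gives the first inequality.

Since $\mu\le1/2$, (4) gives $\operatorname{tr}(X+Y)\le3Rn$ and the first of the estimates

$$\operatorname{tr}X_{NN}+\operatorname{tr}Y_{BB}\le6Rn\mu/\lambda,\qquad X_{BB},\,Y_{NN}\succeq I/(6\Omega). \tag{12}$$

The second follows from it and the inequality just proved. Both hold whenever $\mu\le1/2$, good or not. Bounding norms by traces, we get $\|U\|\le3\Omega$.

The pair $v:=U-D_\mu((1-\mu)Z^\star+\mu E)$ lies in $\mathcal L_\mu$, with $v_M=U_M$ and $\|v\|\le4\Omega$. By Lemma 3.1(a), $U_M$ is within $4\bar n\Omega H^{-1/2}$ of a monotone subspace. So $\langle U_M^X,U_M^Y\rangle\ge-\gamma/2$ for large $c'$, which proves (11).

Next, $X+Y$ differs from $\operatorname{diag}(X_{BB},Y_{NN})$ by at most $5\Omega H^{-1/2}\le1/(12\Omega)$. By (12), the least eigenvalues of these two matrices agree within a factor $2$. For an anchor, (8) now gives $\omega\le\Omega(3Rn+12n\Omega)\le\Omega^4$. It also shows that the large blocks are $\succeq(2n/\omega)I$ and have total trace at most $\omega/4$. By (11), the small blocks of $U$ then have total trace at most $\omega$. Hence $\|U\|\le2\omega$. ■

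We now study the solves (9). Each gains a fixed factor, until a floor set by the lower end of the interval is reached.

**Lemma 3.3** *There is an absolute constant $C_1$ such that the following holds for $\omega\ge8n^2p$ and $K:=\omega^{C_1}$. Let $\tau,\xi,\eta$ be as in Lemma 3.1, and put $f:=R\eta$. Let $Z\in\mathcal A_\mu$ with $0<\mu\le\tau/K$, and put $U:=D_\tau Z$. Suppose that the large blocks are $\succeq I/\omega$ and that*

$$\|U_L\|\le\omega,\qquad\|U_S\|\le1/K,\qquad\max\{\|U_M\|,\ R\xi,\ Kf\}\le\zeta\le1/K .$$

*Then the system (9) is nonsingular. With $\vartheta:=K\zeta^2$, the pairs $U^{(j)}:=D_\tau Z^{(j)}$ satisfy, for $1\le j\le\max\{p,2\}$,*

$$\|U^{(j)}_L-U_L\|\le\vartheta,\qquad\|U^{(j)}_M\|\le\zeta\vartheta^j+Kf,\qquad\|U^{(j)}_S\|\le\vartheta^j+K\zeta f .$$

*Proof.* We write $x\lesssim y$ if $x\le\omega^Cy$ with an absolute constant $C$ that does not depend on $C_1$. Since $h\le1$, we have $R\tau\le\zeta^2$.

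*The scaled equations.* Let $b(Z,Z'):=X\circ Y'+X'\circ Y$, so that $\|b(Z,Z')\|_F\le\|Z\|\|Z'\|$. In $b(D_\tau^{-1}y,D_\tau^{-1}y')$ divide the diagonal blocks by $\tau$ and the other blocks by $\sqrt\tau$. The result $b_\tau(y,y')$ has the following two parts:

$$\begin{aligned}\text{block diagonal:}&\quad b(y_L,y'_S)+b(y_S,y'_L)+b(y_M,y'_M),\\ \text{off-diagonal:}&\quad b(y_L,y'_M)+b(y_M,y'_L)+\tau\big(b(y_M,y'_S)+b(y_S,y'_M)\big).\end{aligned} \tag{13}$$

Put $\bar U:=D_\tau(Z+\tau E)=U+\tau E_L+E_S$. Fix $j\ge0$, and write

$$W:=U^{(j)},\qquad r:=W_M+W_S,\qquad e:=U^{(j+1)}-W_L .$$

Since $b_\tau(W_L,W_L)=0$, equation (9) becomes

$$b_\tau(\bar U,e)=b_\tau(\bar U-W_L-r/2,\ r). \tag{14}$$

*The main part of the operator.* Let $J_0y:=b(\bar U_L,y)+b(E_S,y_L)$. Choose orthonormal bases of $B$ and $N$ that diagonalize the large blocks of $\bar U$. Then

$$(J_0y)_{ik}=a_{ik}y^X_{ik}+a'_{ik}y^Y_{ik},\qquad a_{ik},a'_{ik}\in[1/(2\omega),2\omega].$$

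For $y\in\mathcal L_\tau$, monotonicity gives

$$\sum_{i,k}\frac{(J_0y)_{ik}^2}{a_{ik}a'_{ik}}=\sum_{i,k}\Big(\frac{a_{ik}}{a'_{ik}}(y^X_{ik})^2+\frac{a'_{ik}}{a_{ik}}(y^Y_{ik})^2\Big)+2\langle y^X,y^Y\rangle\ge\frac{\|y\|^2}{4\omega^2}.$$

Consequently, every pair $y$ satisfies

$$\|y\|\lesssim\|J_0y\|_F+\operatorname{dist}(y,\mathcal L_\tau). \tag{15}$$

*One solve.* Put $\delta_0:=2\zeta$, and $\delta_j:=\|U^{(j)}_M\|+\zeta\|U^{(j)}_S\|$ for $j\ge1$. Then $\|r_M\|\le\delta_j$ and $\|r_S\|\le\delta_j/\zeta$. Suppose that for some $\rho\ge1$

$$\delta_j\le2\zeta,\qquad\|\bar U_L-W_L\|\le\rho\zeta^2\le1 . \tag{16}$$

The matrix $J_0e_D$ is block diagonal and $J_0e_M$ is off-diagonal. Splitting (14) according to (13) therefore gives

$$\begin{aligned}\|J_0e_D\|_F&\lesssim\rho\zeta\delta_j+K^{-1}\|e_D\|+\zeta\|e_M\|,\\ \|J_0e_M\|_F&\lesssim\rho\zeta^2\delta_j+\zeta\|e\| .\end{aligned} \tag{17}$$

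To estimate the distances in (15), take $u$ from Lemma 3.1(b) for the following $v\in\mathcal L_\tau$.

- If $j\ge1$, let $v:=W-Z^\star$.
- If $j=0$, let $v:=U-Z^\star+\mu(Z^\star-E_L)-(\mu/\tau)E_S$. Here $\|\mu(Z^\star-E_L)\|\le\zeta^2$ and $\|v_S\|\le1$.

In both cases $\|v_L\|\lesssim R$. So $d:=Z^\star+u-W_L$ satisfies

$$\|d_D\|\lesssim\zeta(\delta_j+f),\qquad\|d_M\|\lesssim f .$$

Moreover, $e-d=U^{(j+1)}-Z^\star-u\in\mathcal L_\tau$. Applying Lemma 3.1(a) to $e-d$, we obtain

$$\begin{aligned}\operatorname{dist}(e_D,\mathcal L_\tau)&\lesssim\zeta(\delta_j+f)+\zeta\|e\|,\\ \operatorname{dist}(e_M,\mathcal L_\tau)&\lesssim\zeta^2\delta_j+f+\zeta\|e\| .\end{aligned} \tag{18}$$

Insert (17) and (18) into (15), once for $y=e_D$ and once for $y=e_M$. If $C_1$ is large, the bound $\zeta\le1/K$ allows us to absorb terms, and we get

$$\|e_D\|\lesssim\zeta(\rho\delta_j+f)+\zeta\|e_M\|,\qquad\|e_M\|\lesssim\rho\zeta^2\delta_j+f+\zeta\|e_D\| .$$

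Substituting each inequality into the other yields

$$\|e_D\|\le K_0\zeta(\rho\delta_j+f),\qquad\|e_M\|\le K_0(\rho\zeta^2\delta_j+f), \tag{19}$$

where $K_0\ge1$ is a fixed power of $\omega$ that does not depend on $C_1$.

The same argument with $r=d=0$ shows that $e\in\mathcal L_\tau$ and $b_\tau(\bar U,e)=0$ force $e=0$. So the system is nonsingular.

*Induction.* For $j=0$, (16) holds with $\rho=\sqrt n$. Hence the first solve changes the large part by at most $3\sqrt nK_0\zeta^2$.

From now on take $\rho:=6\sqrt nK_0$ and $K_1:=2K_0\rho$, and require $K\ge5\omega K_1^2$. While (16) holds, (19) gives

$$\delta_{j+1}\le K_1(\zeta^2\delta_j+f),\qquad\|e_D\|\le K_1\zeta(\delta_j+f).$$

Therefore

$$\delta_j\le2\zeta(K_1\zeta^2)^j+2K_1f . \tag{20}$$

For $j\ge1$ this is at most $4K_1\zeta/K$. So each later solve changes the large part by at most $5K_1^2\zeta^2/K\le\zeta^2/\omega$. There are fewer than $\omega$ solves, so the total change is at most $(3\sqrt nK_0+1)\zeta^2$, and (16) persists.

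This proves the first assertion, and (20) gives the second. The third follows from

$$\|U_S^{(j)}\|\le K_1\zeta(\delta_{j-1}+f)\le2(K_1\zeta^2)^j+3K_1^2\zeta f .\qquad■$$

The next lemma shows that one run crosses a whole range of good values.

**Lemma 3.4** *There is an absolute constant $c_0$ with the following property. Let $c\ge c_0$, and let $c'$ be large enough in terms of $c$. A run whose anchor satisfies $H\ell\le\mu_a\le h/H$ does not end before it has produced an iterate with $\mu<H\ell$. In particular, it never ends if $\ell=0$.*

*Proof.* Put

$$A:=D_{\mu_a}Z_a,\qquad\phi:=R\sqrt{\ell/\mu_a},\qquad K_2:=K+2\omega+1 .$$

Choose $c_0$ so that $\kappa^{1/2}\ge4KK_2^2+4\omega^5$. Since $\omega\le\Omega^4$, we can then choose $c'$ so that $H\ge4R^2\kappa^8$.

Consider the steps of the run that start with $\mu=s\mu_a\ge H\ell$. For them $\mu$ is good and $\phi^2\le s/(4\kappa^8)$. Define

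$$\zeta:=\frac{K_2(s+\phi)}{\kappa^2\sqrt s},\qquad\text{so that}\qquad\vartheta=K\zeta^2\le\kappa^{-7/2}\max\{s,\phi^2/s\}. \tag{21}$$

As $s$ is at least halved from step to step, these numbers $\vartheta$ have sum at most $4\kappa^{-7/2}\le\kappa^{-3}$.

We show by induction that $W:=D_{\mu_a}Z$ satisfies

$$\|W_M\|\le K_2(s+\phi),\qquad\|W_L-A_L\|\le\sum_{\text{earlier steps}}\vartheta . \tag{22}$$

At the anchor this follows from $\|A\|\le2\omega$.

Assume (22). Then the large blocks are $\succeq(n/\omega)I$, and (11) gives $\|W_S\|\le2\omega s$. For $U=D_\tau Z$ we have

$$U_M=\frac{W_M}{\kappa^2\sqrt s},\qquad U_S=\frac{W_S}{\kappa^4s},\qquad f=\frac{\phi}{\kappa^2\sqrt s},\qquad R\xi\le\frac{\sqrt s}{\kappa^2}.$$

Thus $\tau\in(\ell,h]$, and Lemma 3.3 applies.

For both choices of $(m,\underline s)$, (21) gives

$$\kappa^4s\,\vartheta^m\le\kappa^{4-7m/2}(s^{m+1}+\phi^2)\le\kappa^{-1/2}\underline s+\kappa^{1/2}\phi^2 .$$

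Hence $\tilde W:=D_{\mu_a}Z^{(m)}$ satisfies

$$\begin{aligned}\|\tilde W_L-W_L\|&\le\vartheta,\\ \|\tilde W_M\|&\le K_2(s+\phi)\vartheta^m+K\phi\le\underline s+(K+1)\phi,\\ \|\tilde W_S\|&\le\kappa^4s\,\vartheta^m+KK_2(s+\phi)\phi\le\kappa^{-1/2}\underline s+\kappa(s+\phi)\phi .\end{aligned} \tag{23}$$

For every $t\in[\underline s,1]$, the pair $W(t):=(1-t)\tilde W+tA$ therefore has

$$\|W(t)_M\|\le K_2(t+\phi),\qquad\|W(t)_L-A_L\|\le\|W_L-A_L\|+\vartheta .$$

So (22) passes to the next iterate, whichever $t$ the search selects.

*The step does not fail.* Let

$$t^*:=\max\{\underline s,\ \kappa^2(s+\phi)\phi\}.$$

Since $\kappa^2(s+\phi)\phi\le s/\kappa^2$, this number lies in the search interval of (10). The distance of $D_{t^*\mu_a}Z(t^*)=D_{t^*}W(t^*)$ from $A_D$ is at most

$$\kappa^{-3}+\frac{K_2(t^*+\phi)}{\sqrt{t^*}}+\frac{\|\tilde W_S\|}{t^*}\le\kappa^{-3}+\frac{2K_2}{\kappa}+\kappa^{-1/2}+\kappa^{-1}\le\omega^{-5}.$$

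By (11) and $\|A\|\le2\omega$, both components of $A_D$ are $\succeq(\gamma/\omega)I\succeq\omega^{-2}I$. So in the semidefinite order, the components of $D_{t^*}W(t^*)$ lie between $1-\omega^{-3}$ and $1+\omega^{-3}$ times those of $A_D$. Now use (11) with $g=2\gamma$, together with

$$(1-\omega^{-3})^2\,2\gamma\ge\gamma,\qquad(1+\omega^{-3})^2\big((2-2\gamma)n+\gamma/2\big)\le(2-\gamma)n .$$

It follows that $Z(t^*)\in\mathcal W(\gamma,t^*\mu_a)$. Hence the search returns some $t\le t^*$.

*A step that is not full has $t\le2\kappa^2\phi$.* If $t>\underline s$, this follows from $t\le t^*$. If $\phi>s$, it follows from $t\le s$. In the remaining case $t=\underline s$ and $\phi\le s$. Estimating the three parts by (21)–(23), and using $\mu_a\le1$, we get

$$\|Z(t)-Z\|\le\|W(t)-W\|\le s+4K_2s+(3\omega+1)s\le\kappa s ,$$

so the step is full.

Finally, consider the step after one that is not full, and suppose it still starts with $\mu\ge H\ell$. Then $0<s\le2\kappa^2\phi$, so $\ell>0$ and $t^*\le4\kappa^5\phi^2$. This step produces a parameter of at most $4\kappa^5R^2\ell<H\ell$. ■

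We can now prove the main result. Recall that $\Gamma$ and $\Omega$ are given by (2).

**Theorem 3.1** *Let $p\ge1$, $0<\gamma\le1/4$ and $c\ge c_0$. There is a constant $C$, depending only on $\gamma$ and $c$, such that the following holds for the iterates $Z_k\in\mathcal W(\gamma,\mu_k)$ of the method of Section 2 and for all $0<\epsilon\le1/3$.*

*Under Assumption 1.1:*

(a) *$\mu_k\le\epsilon$ for all $k\ge C\,\Gamma\log(1/\epsilon)$.*

*Under Assumption 1.2, in addition:*

(b) *The relations (3) hold for all $k\ge1$ with at most $Cn^2\Gamma\log\Omega$ exceptions.*

(c) *$\mu_k\le\epsilon$ for all*

$$k\ge Cn^2\Big(\Gamma\log\Omega+\frac{\log\log(1/\epsilon)}{\log(p+1)}\Big).$$

(d) *The iterates converge to a strictly complementary solution $Z_\infty$. There are problem-dependent constants $d,d'>0$ such that, for all large $k$,*

$$\mu_{k+1}=d\,\mu_k^{p+1},\qquad\|Z_{k+1}-Z_\infty\|\le d'\,\|Z_k-Z_\infty\|^{p+1}.$$

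*Proof.* (a) The $O(\Gamma)$ safe steps of a cycle divide $\mu$ by at least $e$. Each fast step at least halves $\mu$, with at most one exception per cycle.

(b) The bad values in $(0,1]$ are covered by $2(2\bar n+1)$ intervals whose endpoints have ratio $H$. So a sequence in $(0,1]$ in which each term is at most half the preceding one has $O(n^2\log\Omega)$ bad terms. This applies to the parameters of the anchors.

By Lemma 3.4, each of the at most $2\bar n+1$ good ranges $[H\ell,h/H]$ contains the parameter of at most one anchor. Hence there are $O(n^2\log\Omega)$ cycles altogether. By Property 2.1(3), the exceptions within a cycle are among its $O(\Gamma)$ safe steps and the first two and last two steps of its run.

(c) There are $O(n^2\Gamma\log\Omega)$ safe or failed steps. By the counting argument in (b), only $O(n^2\log\Omega)$ successful fast steps start from a bad value.

The fast steps that start in a given good range belong to at most two runs: one that enters the range from above, and one anchored in it. By Property 2.1(2), a run has at most $4+\log\log(1/\epsilon)/\log(p+1)$ steps that start with $\mu>\epsilon$. Adding these counts proves (c).

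(d) There are finitely many cycles, so the last run is infinite and all its steps are full. Thus $\mu_{k+1}=\kappa\mu_a^{-p}\mu_k^{p+1}$ for large $k$.

Fullness also gives $\|Z_{k+1}-Z_k\|\le\kappa\mu_k/\mu_a$. Hence $Z_k$ has a limit $Z_\infty$, and $\|Z_k-Z_\infty\|\le2\kappa\mu_k/\mu_a$. The limit solves $(SDLCP)$, and it is strictly complementary by (12). Conversely,

$$\gamma n\mu_k\le\langle X_k,Y_k\rangle-\langle X_\infty,Y_\infty\rangle=O(\|Z_k-Z_\infty\|).$$

So $\|Z_k-Z_\infty\|$ lies between two constant multiples of $\mu_k$, and the last assertion follows. ■

## References

Knuth, D.E. (1985) Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, **17**, 1–4.

Kojima, M., Shida, M. and Shindoh, S. (1999) A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. *SIAM J. Optim.*, **9**, 444–465.

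Lu, Z. and Monteiro, R.D.C. (2005) A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh–Haeberly–Overton search direction. *SIAM J. Optim.*, **15**, 1147–1154.

Luo, Z.-Q., Sturm, J.F. and Zhang, S. (1998) Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, **8**, 59–81.

Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T. (2026) Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

Monteiro, R.D.C., Adler, I. and Resende, M.G.C. (1990) A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, **15**, 191–214.

Monteiro, R.D.C. and Tsuchiya, T. (2005) A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM J. Optim.*, **15**, 319–347.

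Nesterov, Yu.E. and Todd, M.J. (1998) Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, **8**, 324–364.

Potra, F.A. and Stoer, J. (2009) On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP. *SIAM J. Optim.*, **20**, 1333–1363.

Preiß, M. and Stoer, J. (2003) High-order long-step methods for solving semidefinite linear complementarity problems. *Control and Cybernetics*, **32**, No. 3.

Preiß, M. and Stoer, J. (2004) Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Math. Programming*, **99**, 499–520.

Shamanskii, V.E. (1967) A modification of Newton's method. *Ukrainian Math. J.*, **19**, 118–122.

Vavasis, S.A. and Ye, Y. (1996) A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, **74**, 79–120.

Yamashita, M. and Yang, Y. (2026) A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275.

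Yamashita, N. and Fukushima, M. (2001) On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, **15**, 239–249.
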